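# Optimal Variational Lower Bounds on Divergences and the Limits of their Statistical Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational representation turns every test function into a lower bound on a divergence. Optimizing the objective over a family of transformations tightens the bound and can speed up its estimation. We determine how far such improvements can go. For a known reference distribution and any totally bounded convex class of bounded likelihood ratios, one construction gives the tightest valid lower confidence bound on the $\chi^2$-divergence, up to a polylogarithmic factor. It learns a linear family of transformations from half of the data and optimizes over that family in closed form on the other half. Up to the same factor, no valid estimator of any form is tighter, whether it targets the $\chi^2$, Kullback-Leibler, Hellinger or any other $\alpha$-divergence. The optimal error has a dual formula in terms of covariance spectra, and the bounds are dimension-free. A second theorem shows that estimating a divergence over a convex class is at most quadratically easier than learning the likelihood ratio. In particular, the parametric rate is impossible whenever the local metric entropy grows like $\epsilon^{-p}$ with $p>4$.

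## I. Introduction

Divergences between probability distributions must often be estimated from samples, for example to measure dependence, validate a model or compare data streams. Variational representations are the standard tool in high dimensions [1]–[4]. One trains a test function, or critic, and evaluates an objective functional at it. The objective lies below the divergence however badly the critic was trained. Assumptions on the data therefore affect only the tightness of the bound.

Birrell, Katsoulakis and Pantazis [1] showed that an inner optimization over transformations of the critic gives tighter objectives, and they observed large gains in numerical experiments. This leaves a basic question open. Which lower bound is tightest for a given sample size, and how much can any method gain over training a single critic?

Optimal rates for estimating integral functionals are known for smoothness classes and for sequence-space bodies with coordinate symmetry [5]–[10]. Their lower bounds perturb coordinates independently. A general convex class, such as the mixtures of a dictionary or a norm ball of shallow networks, need not have suitable coordinates.

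Our main result, Theorem 1, answers the question for the $\chi^2$-divergence on general convex classes. Theorem 2 gives a lower bound in terms of metric entropy alone. Their consequences include the following.

- (i) The method of [1] is optimal up to logarithms, once the family of transformations is learned from data and allowed to grow.
- (ii) Among the usual smooth divergences, $\chi^2$ is the easiest to bound from below, up to logarithms.
- (iii) The classical smoothness threshold for root-$n$ estimation, one quarter of the dimension, is a special case of an entropy obstruction that holds for every convex class.

The proof of Theorem 1 has two parts. We first use the data to split an arbitrary prior into components about which little more can be learned. We then average independent draws from one component, with weights chosen so that only the covariance can be detected. This replaces the coordinatewise perturbations.

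## II. The Tightest Valid Lower Bound

### Background

Fix a known probability measure $P$ on a measurable space. Norms and inner products of functions are those of $L^2(P)$. For $Q\ll P$ let $h_Q=dQ/dP-1$. The $f$-divergence and its Legendre representation [2] are

$$D_f(Q\|P)=E_P[f(1+h_Q)]=\sup_\phi\{E_Q[\phi]-E_P[f^*(\phi)]\}.\tag{1}$$

We also write $D_f(h_Q)$ for this quantity. Call $f$ *regular* if it is real analytic on $(0,\infty)$, with $f''>0$ and $f(1)=0$. This covers the Kullback-Leibler (KL), Hellinger, Jensen-Shannon and all $\alpha$-divergences. The choice $f(x)=(x-1)^2$ gives $\chi^2(Q\|P)=\|h_Q\|^2$.

For $B>1$, let $\mathcal B_B$ be the set of $Q$ with $1/B\le dQ/dP\le B$. A model is a set $\mathcal Q\subset\mathcal B_B$. We write $K=\{h_Q:Q\in\mathcal Q\}$ and $\bar\chi=\sup_{h\in K}\|h\|^2\le B$.

Let $\widehat D$ be any estimator, possibly randomized, based on $n$ independent samples from $Q$. It is **valid** if

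$$\Pr_Q\big(\widehat D>D_f(Q\|P)\big)\le 0.1\quad\text{for all }Q\in\mathcal B_{2B},\tag{2}$$

and it has **gap** at most $\Delta$ if

$$\Pr_Q\big(\widehat D<D_f(Q\|P)-\Delta\big)\le0.1\quad\text{for all }Q\in\mathcal Q.\tag{3}$$

Let $\Delta_n^f(\mathcal Q)$ be the infimum of the gaps of valid estimators. Condition (2) expresses the characteristic property of a variational bound: it remains a lower bound when the model is wrong.

Let $V$ be a finite-dimensional space of bounded $P$-centered functions, with orthogonal projection $\Pi_V$. Optimizing the $\chi^2$ objective in (1) over $V$ gives

$$H_V(Q)=\sup_{\phi\in V}\Big\{E_Q[\phi]-\tfrac14E_P[\phi^2]\Big\}=\|\Pi_Vh_Q\|^2.\tag{4}$$

When $V$ is spanned by one centered critic, (4) is the affine-optimized Hammersley-Chapman-Robbins objective of [1]. A larger $V$ corresponds to also allowing transformations $\phi\mapsto\phi+\sum_i a_i\psi_i$.

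### Theoretical Results

Two quantities govern the optimal gap. The first is the **learned width**

$$W_n(\mathcal Q)=\inf_{\widehat V}\sup_{Q\in\mathcal Q}E_Q\Big[\|h_Q-\Pi_{\widehat V}h_Q\|^2+\frac{\sqrt{\dim\widehat V}}{n}\Big],\tag{5}$$

where $\widehat V$ ranges over rules that choose such a space from $n$ samples.

The second involves no estimators. Let $\theta$ have a finitely supported law $\nu$ on $K$. Put $Y_t=\theta+t^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian vector on a finite-dimensional space containing the support. Call $\nu$ **$t$-pure** if

$$\operatorname{Var}\big(E[\psi(Y_t)\mid\theta]\big)\le\tfrac12\operatorname{Var}\psi(Y_t)\quad\text{for all square-integrable }\psi.\tag{6}$$

Equivalently, the squared maximal correlation of $\theta$ and $Y_t$ is at most $1/2$. The choice of space does not matter. With $\sigma_1(\nu)\ge\sigma_2(\nu)\ge\cdots$ the eigenvalues of the covariance of $\nu$, define

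$$\omega_n(\mathcal Q)=\sup_{\nu\ n\text{-pure}}\ \min_{m\ge0}\Big\{\sum_{i>m}\sigma_i(\nu)+\frac{\sqrt m}{n}\Big\}.\tag{7}$$

**Theorem 1.** *Let $\mathcal Q\subset\mathcal B_B$ be convex, with $K$ totally bounded in $L^2(P)$. Let $n\ge\max(2,1/\bar\chi)$ and $\rho_n=\sqrt{\bar\chi/n}$. Then:*

- *(a) $\Delta^{\chi^2}_{2n}\le C(W_n+\rho_n)$.*
- *(b) $W_n\le C(\omega_n\log^3n+1/n)$.*
- *(c) $\Delta^f_{2n}\ge c\,(\omega_n/\log^8n+\rho_n)$ for every regular $f$.*

*The positive constants depend only on $B$ and $f$. In particular,*

$$\frac{c\,W_n(\mathcal Q)}{\log^{11}n}+c\rho_n\ \le\ \Delta^{\chi^2}_{2n}(\mathcal Q)\ \le\ C\,W_n(\mathcal Q)+C\rho_n,\tag{8}$$

*and the left inequality holds for every regular $f$-divergence.*

Part (a) is proved in Section IV, and parts (b) and (c) in Section V.

**Remark 1.** (i) The lower bounds also hold when $P$ is available only through samples. (ii) The matching upper bound is for $\chi^2$ with known $P$. We do not claim it for other divergences. (iii) Theorem 1 concerns valid estimators, whereas Theorem 2 below also covers estimators that trust the model. (iv) The rule $\widehat V$ in part (b) comes from a minimax argument, and we make no claim about its running time.

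### Families of Transformations

The classical methods correspond to particular rules in (5).

a. *One trained critic.* If $\widehat V$ is spanned by an estimate of $h_Q$, then (5) is bounded by the mean squared error of that estimate plus $1/n$. This is the usual variational method.

b. *A fixed family.* A deterministic $V$ gives $W_n\le\inf_m\{d_m(K)^2+\sqrt m/n\}$, where $d_m$ is the Kolmogorov width. This is the projection method of [6], [8].

c. *A learned family.* The data may select the features, as in model selection and thresholding [9], [10]. Bach [11] recently proposed closed-form divergence estimation on feature spaces. By Theorem 1, valid estimation of $\chi^2$ gains at most logarithmic factors from anything beyond learned linear features, including corrections of higher order.

### Connections with Existing Results

1. *Quadratic functionals.* The closest earlier results are those of Donoho and Nussbaum [6] and Cai and Low [10]. They treat two-sided risk over orthosymmetric bodies in the Gaussian sequence model. Theorem 1 needs no symmetry and instead imposes (2).

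2. *One-sided inference.* Donoho [12] studied assumption-free lower confidence bounds for functionals of a density. McAllester and Stratos [13] showed that such bounds on KL cannot exceed order $\log n$. Their obstruction comes from large likelihood ratios. Ours comes from the size of the model and persists when the ratios are bounded.

3. *Detection.* Recent work studies Gaussian signal detection for general sets of alternatives [14], [15]. There the null hypothesis is a single point. A valid lower bound must instead rule out every distribution with a smaller divergence.

## III. Metric Entropy and the Limits of Acceleration

The next bound requires only a packing of the model. Its proof is in Appendix D.

**Theorem 2.** *Let $f$ be $C^2$ with $f''>0$ on $(0,\infty)$, let $A>1$, and let $\mathcal Q\subset\mathcal B_B$ be arbitrary. Suppose that $K$ contains at least $e^M$ points with pairwise distances in $[\epsilon,A\epsilon]$, where*

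$$M\ge C\big(n^2\epsilon^4+\log(e+1/\epsilon)\big).\tag{9}$$

*Then $\Delta_n^f(\mathcal Q)\ge c\epsilon^2$. If $\mathcal Q$ is convex, then every estimator based on $n$ samples, valid or not, satisfies*

$$\sup_{Q\in\mathcal Q}\Pr_Q\big(|\widehat D-D_f(Q\|P)|\ge c\epsilon^2\big)>0.1 .$$

*The constants depend only on $A$, $B$ and $f$.*

For a convex class with local entropy $M$ at scale $\epsilon$, learning the ratio to accuracy $\epsilon$ takes about $M/\epsilon^2$ samples [16]. Theorem 2 says that estimating the divergence to accuracy $\epsilon^2$ takes at least about $\sqrt M/\epsilon^2$ samples.

If $M\gtrsim\epsilon^{-p}$, the error is at least of order $n^{-4/(4+p)}$, so the rate $n^{-1/2}$ is impossible when $p>4$. For $s$-Hölder ratios on the $k$-dimensional cube we have $p=k/s$. This gives the lower bound $n^{-4s/(4s+k)}$, known to be sharp for $\chi^2$ when $s<k/4$ [5], [7], [8]. Hence the exponent cannot be improved.

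**Remark 2.** The proof produces a distribution in the convex hull of $\mathcal Q$ that cannot be tested against the members of $\mathcal Q$ at distance at least $\epsilon/2$. Gerber and Polyanskiy [17] observed this quadratic relation between testing and estimation in several models. Jia and Polyanskiy [18] proved the corresponding inequality, up to a logarithm, for orthosymmetric convex Gaussian models with null at the origin. In our setting no symmetry is needed, because the null may be chosen within the class.

## IV. Estimator Bias and Variance

We prove Theorem 1(a). Use the first $n$ samples to choose $V$ by a rule whose risk in (5) is at most $W_n+1/n$. Let $e_1,\dots,e_m$ be an orthonormal basis of $V$. From the remaining samples $X_1,\dots,X_n$ compute

$$\widehat H=\frac1{n(n-1)}\sum_{i\ne j}\sum_{l=1}^me_l(X_i)e_l(X_j).$$

Given $V$, its mean is $H_V(Q)\le\chi^2(Q\|P)$. For $Q\in\mathcal B_{2B}$, the variance formula for U-statistics gives

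$$\operatorname{Var}\widehat H\le\frac4nE_Q[(\Pi_Vh_Q)^2]+\frac{2(2B)^2m}{n(n-1)}\le\frac{8B\,H_V(Q)}n+\frac{16B^2m}{n^2}.$$

Put $v^2=8B\bar\chi/n+16B^2m/n^2$ and $\widehat D=\min(\widehat H,\bar\chi)-5v$.

If $H_V(Q)>\bar\chi$, then $\widehat D\le\chi^2(Q\|P)$ surely. Otherwise $|\widehat H-H_V(Q)|\le5v$ with probability at least $0.96$. Thus $\widehat D$ is valid.

For $Q\in\mathcal Q$, on the latter event,
$$\chi^2(Q\|P)-\widehat D\le\|h_Q-\Pi_Vh_Q\|^2+10v.$$
By Markov's inequality the right side is at most $C(W_n+\rho_n)$ with probability at least $0.95$, where we used $1/n\le\rho_n$. ∎

## V. Proof of Theorem 1

We need three lemmas, proved in Appendices A–C. Let $\mathcal H$ be a finite-dimensional space of bounded $P$-centered functions. For a polynomial $F$ on $\mathcal H$ define

$$\mathcal V_tF(h)=\sum_{k\ge1}\frac{\|\nabla^kF(h)\|^2}{k!\,t^k}.$$

Norms of tensors and matrices are Hilbert-Schmidt norms.

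**Lemma 1 (Variance identities).**

- *(i) If $\psi$ is a polynomial and $F(h)=E\psi(h+t^{-1/2}\xi)$, then $\operatorname{Var}\psi(h+t^{-1/2}\xi)=\mathcal V_tF(h)$. Every polynomial $F$ arises in this way.*
- *(ii) There is a statistic $\widehat F$ of a Poisson$(N)$ number of samples, depending linearly on $F$, with mean $F(h_Q)$ and variance at most $\mathcal V_{N/B}F(h_Q)$ whenever $Q\in\mathcal B_B$ and $h_Q\in\mathcal H$.*
- *(iii) Let $\psi$ be a bounded statistic of $N$ samples and $F(h)=\int\psi\prod_i(1+h(x_i))\,dP^N$. Then $\mathcal V_{2BN}F(h_Q)\le\operatorname{Var}_Q\psi$ whenever $Q\in\mathcal B_{2B}$ and $h_Q\in\mathcal H$.*
- *(iv) For every polynomial $F$ and all $h,v\in\mathcal H$,*
$$\mathcal V_{2t}F(h+v)\le e^{2t\|v\|^2}\mathcal V_tF(h),\qquad|F(h+v)-F(h)|^2\le(e^{t\|v\|^2}-1)\mathcal V_tF(h).$$

By (i) and the law of total variance, a $t$-pure law satisfies

$$\operatorname{Var}_\nu F\le E_\nu\mathcal V_tF\quad\text{for all polynomials }F.\tag{10}$$

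In particular, its covariance is at most $I/t$.

**Lemma 2 (Decomposition into pure laws).** *Let $\theta\in\mathcal H$ be finitely valued with $\|\theta\|^2\le B$. Let $t>0$ and let $R\ge1$ be an integer. There are finitely valued random variables $S,U$ such that:*

- *$S$ is a randomized function of an observation $Y_{512R^3t}$;*
- *every conditional law of $\theta$ given $(S,U)$ is $t$-pure;*
- *$I(U;\theta\mid S)\le3Bt\,2^{-R}$.*

**Lemma 3 (Weights).** *Let $d\ge3$ and $J=8d^2$. There is a $C^1$ path $x:[0,J^{-2}]\to[0,1]^J$ of length at most $1$ along which $u+\sum_jx_j(u)^2$ and all the sums $\sum_jx_j(u)^k$, $3\le k\le d$, are constant.*

### A. Learning the Family: Part (b)

Put $\bar\omega=\omega_n+1/n$ and $\lambda=1/(n^2\bar\omega)$. Let $t=n/(1024BR^3)$, with $R\asymp\log n$ large enough that $B(3Bt2^{-R})^{1/2}\le1/n$. Let $K_0\subset K$ be a finite $n^{-2}$-net and let $\mathcal H$ be its span. For a linear map $A$ on $\mathcal H$ define

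$$\mathcal L(A,h)=\|h-Ah\|^2+\lambda\|A\|^2 .$$

*Pure priors.* Let $\nu$ be $t$-pure on $K_0$. Contracting it toward its mean by the factor $\sqrt{t/n}$ gives an $n$-pure law, which lies on $K$ by convexity. By (7), there is an $m\le n^2\omega_n^2$ with $\sum_{i>m}\sigma_i(\nu)\le(n/t)\omega_n$. Let $A_\nu$ be the projection onto the span of the mean and the first $m$ eigenvectors. Then

$$E_\nu\mathcal L(A_\nu,\theta)\le(n/t)\omega_n+\lambda(m+1)\le(n/t)\omega_n+\bar\omega .$$

*Arbitrary priors.* Apply Lemma 2 to any prior on $K_0$, and write $A_{S,U}$ for the projection attached to the conditional law. Given $S$, draw a copy $U'$ of $U$ independently of $\theta$. By Pinsker's inequality, the laws of $(\theta,S,U)$ and $(\theta,S,U')$ are within $1/(Bn)$ in total variation.

The penalty has the same mean under both laws, and the first term of $\mathcal L$ lies in $[0,B]$. So $A_{S,U'}$, a randomized function of $Y_{n/(2B)}$, has Bayes risk at most

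$$r=(n/t)\omega_n+\bar\omega+1/n .$$

The loss is convex in $A$ and $K_0$ is finite. The minimax theorem therefore gives a square-integrable rule $A(Y_{n/(2B)})$ with risk less than $2r$ at every point of $K_0$. Polynomials are dense in $L^2$ of a finite Gaussian mixture, so we may take $A$ to be a polynomial.

*Return to the sampling model.* Apply Lemma 1(ii), with $N=n/2$, to each entry of the mean of $A$. This gives a matrix statistic $\widehat A$. By Lemma 1(i), every linear functional of $\widehat A$ has the same mean as the corresponding functional of $A$, and no larger variance. Since $\mathcal L(\cdot,h)$ is a sum of squares of affine functionals, $E\mathcal L(\widehat A,h)\le2r$ on $K_0$.

Let $\widehat V$ be spanned by the right singular vectors of $I-\widehat A$ with singular values below $1/2$. Then $\|h-\Pi_{\widehat V}h\|\le2\|h-\widehat Ah\|$. Also $\|\widehat Av\|\ge\|v\|/2$ on $\widehat V$, so $\dim\widehat V\le4\|\widehat A\|^2$. Since $\sqrt m/n\le\lambda m+\bar\omega/4$ for every $m$, the risk (5) of $\widehat V$ on $K_0$ is at most $9r$.

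Finally, output $\{0\}$ if the Poisson count exceeds $n$ or if $\sqrt{\dim\widehat V}/n>B$. The first change adds at most $Be^{-cn}$ to the risk, and the second adds nothing. The rule now uses at most $n$ samples and has loss at most $2B$.

Moving from $h\in K$ to its nearest point in $K_0$ changes the sample law by at most $1/n$ in total variation, and changes the loss by $O(n^{-2})$. Thus $W_n\le9r+C/n$, which is (b). ∎

### B. No Valid Bound Is Tighter: Part (c)

*Step 1: The parametric term.* Take $h\in K$ with $\|h\|^2\ge\bar\chi/2$, and let $\delta=c_0/\sqrt{n\bar\chi}$ for a small $c_0$. The $2n$-sample laws at $h$ and $(1-\delta)h$ have KL divergence at most $2Bc_0^2$, so we may assume their total variation distance is at most $1/2$. By convexity,
$$D_f(h)-D_f((1-\delta)h)\ge\delta D_f(h)\ge c\rho_n.$$
Applying (2) at $(1-\delta)h$ and (3) at $h$ gives $\Delta^f_{2n}\ge c\rho_n\ge c/n$.

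Since $\omega_n\le\bar\chi$, this settles bounded $n$. From now on $n$ is large, and all $o(1)$ terms are uniform in the model and the prior.

Fix an $n$-pure law $\nu$ with mean $\mu$ and covariance $\Sigma$, and let $\mathcal H$ be the span of its support. Let $w>0$ be its inner minimum in (7). It suffices to show that a valid estimator with gap $\Delta$ satisfies

$$\Delta\ge c\,w/\log^8n-Cn^{-2}.\tag{11}$$

Let $d$ be an even integer of order $C_1\log n$, where $C_1=C_1(B,f)$ is large. Set

$$N=2n(d+1),\quad s=4BN,\quad T=12ds,\quad J=8d^2,\quad\varepsilon^2=\frac n{JT},\quad\kappa=\frac{\varepsilon^2}{J^2}.$$

Then $\varepsilon J\le1$, $\kappa\asymp\log^{-8}n$ and $s\kappa/n=o(1)$.

*Step 2: The priors.* Let $m=\lfloor n^2w^2/4\rfloor$, so that $\sum_{i>m}\sigma_i\ge w/2$. Let $\Gamma_0$ be $\Sigma$ with its eigenvalues capped at $\sigma_{m+1}$. Then $\operatorname{tr}\Gamma_0\ge w/2$ and
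$$\|\Gamma_0\|^2\le\sigma_{m+1}\operatorname{tr}\Gamma_0\le(\operatorname{tr}\Gamma_0)^2/(m+1).$$
A suitable multiple $\Gamma$ of $\Gamma_0$ therefore satisfies

$$0\preceq\Gamma\preceq\Sigma,\qquad\operatorname{tr}\Gamma=w/2,\qquad\|\Gamma\|\le1/n.\tag{12}$$

Take independent $\theta_1,\dots,\theta_J\sim\nu$ and $Z\sim N(0,\Sigma)$. With the weights of Lemma 3, define

$$\Theta_u=\mu+\varepsilon\sum_jx_j(u)(\theta_j-\mu)+\varepsilon\sqrt u\,Z,\qquad0\le u\le u_*=J^{-2}.$$

The non-Gaussian part is a convex combination of points of $K$. In particular, $\Theta_0\in K$. Cumulants add over independent summands, so Lemma 3 implies that

$$Ep(\Theta_u)\ \text{is constant in }u\text{ for every polynomial }p\text{ of degree at most }d.\tag{13}$$

Write $\Theta_{u_*}=b+\zeta+z$, with independent terms $b\in K$, $\zeta\sim N(0,\kappa(\Sigma-\Gamma))$ and $z\sim N(0,\kappa\Gamma)$. We will delete $z$ and clip $\zeta$.

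Consider any centered Gaussian $\gamma\in\mathcal H$ with covariance at most $\kappa\Sigma$. Let $\gamma^c$ be its pointwise clipping to $[-1/(8B),1/(8B)]$. Put $\bar\gamma=\gamma^c-E_P\gamma^c$ and $\eta=\|\gamma-\gamma^c\|$, so that $\|\gamma-\bar\gamma\|\le\eta$.

The pointwise variance of $\gamma$ is at most $\kappa B^2$. Moreover, $\eta$ is a 1-Lipschitz function of $\gamma$, whose covariance is at most $(\kappa/n)I$. Gaussian tail and concentration bounds give

$$E\eta^2\le Ce^{-c/\kappa},\qquad Ee^{s\eta^2}\le e^{2sE\eta^2}(1-4s\kappa/n)^{-1/2}=1+o(1).\tag{14}$$

For $h\in K$, the function $1+h+\bar\gamma$ is the density of a member of $\mathcal B_{2B}$. Our two priors are the laws of $\Theta_0$ and $\Xi=b+\bar\zeta$.

*Step 3: The priors cannot be distinguished from $N$ samples.* Let $\psi\in[0,1]$ be a test, and let $F$ be its polynomial from Lemma 1(iii). Apply parts (iii) and (iv) of that lemma in the space $\mathcal H+\operatorname{span}\bar\gamma$. Together with (14), they give, for every $h\in K$,

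$$E\mathcal V_sF(h+\gamma)\le2,\qquad E|F(h+\gamma)-F(h+\bar\gamma)|=o(1).\tag{15}$$

From here on derivatives are restricted to $\mathcal H$, which only lowers their norms.

By Gaussian interpolation, (12) and (15),

$$|EF(\Theta_{u_*})-EF(b+\zeta)|\le\frac\kappa2\int_0^1E\big|\langle\Gamma,\nabla^2F(b+\zeta+\sqrt v\,z)\rangle\big|\,dv\le\frac{\kappa s}n=o(1).\tag{16}$$

It remains to compare $\Theta_0$ with $\Theta_{u_*}$. Moment matching is a classical method for this purpose [19]. Here we need a remainder estimate that does not depend on the dimension.

Apply the Efron-Stein inequality to $(\theta_1,\dots,\theta_J,Z)$. Use (10) for each $\theta_j$ and the Gaussian Poincaré inequality for $Z$. Since $\varepsilon^2(u+\sum_jx_j^2)/n\le1/T$, we obtain

$$\operatorname{Var}\Psi(\Theta_u)\le E\mathcal V_T\Psi(\Theta_u)\quad\text{for all polynomials }\Psi.\tag{17}$$

Fix $u>0$. Choose a polynomial $p$ of degree at most $d$ such that $E\nabla^k(F-p)(\Theta_u)=0$ for $0\le k\le d$. Its coefficients are determined successively, starting from the top degree. Put

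$$a_k=T^{-k}E\|\nabla^k(F-p)(\Theta_u)\|^2,\qquad q=s/T=1/(12d).$$

For $k>d$, (15) gives $a_k\le2k!\,q^k$. For $k\le d$, applying (17) to each entry of $\nabla^k(F-p)$ gives $a_k\le\sum_{j\ge1}a_{k+j}/j!$. The terms with $k+j>d$ contribute at most

$$2\sum_{i\ge d}\frac{i!\,q^i}{(i-d)!}=\frac{2\,d!\,q^d}{(1-q)^{d+1}}\le4\cdot12^{-d}.$$

Hence $a_k\le4\cdot12^{-d}+2\max_{k<i\le d}a_i$, and downward induction yields $a_1\le4\cdot6^{-d}$.

By (13), $E\langle\nabla p(\Theta_u),\dot\Theta_u\rangle=0$. Therefore

$$\Big|\frac{\mathrm d}{\mathrm du}EF(\Theta_u)\Big|\le(4T6^{-d})^{1/2}\,(E\|\dot\Theta_u\|^2)^{1/2}.$$

The last factor has integral at most $2\sqrt B$ over $[0,u_*]$, because $\operatorname{tr}\Sigma\le B$ and the path has length at most $1$. Also $T6^{-d}=o(1)$. Combining this with (15) and (16) gives, uniformly over tests,

$$|EF(\Theta_0)-EF(\Xi)|=o(1).\tag{18}$$

*Step 4: Concentration under the first prior.* Take the median of $d+1$ independent runs of the estimator, and truncate it to $[0,\sup_{\mathcal B_{2B}}D_f]$. The result, still called $\widehat D$, uses $N$ samples. It satisfies (2) and (3) with $n^{-5}$ in place of $0.1$.

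An analytic function can be approximated by polynomials at a geometric rate. So there is a polynomial $g$ of degree at most $d/2$ with $|g-f|\le n^{-3}$ on $[1/(2B),2B]$. Let $G(h)=E_P[g(1+h)]$ and $\Delta'=\Delta+n^{-2}$. Then

$$E_h(\widehat D-G(h))^2\le\Delta'^2\quad\text{for }h\in K.$$

Let $F_0(h)=E_h\widehat D$. By (17) and Lemma 1(iii), $\operatorname{Var}F_0(\Theta_0)\le\Delta'^2$. Since $|F_0-G|\le\Delta'$ on $K$, the standard deviation of $G(\Theta_0)$ is at most $2\Delta'$.

With $g_0=EG(\Theta_0)$, it follows that $E(\widehat D-g_0)^2\le9\Delta'^2$ under the first prior. By Chebyshev's inequality and (18),

$$\Pr(\widehat D\ge g_0-10\Delta')\ge0.9\quad\text{under the prior }\Xi.\tag{19}$$

*Step 5: The second prior has smaller divergence.* Both $G$ and $G^2$ have degree at most $d$. By (13), the variable $\mathcal E=E[G(\Theta_{u_*})\mid b,\zeta]$ has mean $g_0$ and standard deviation at most $2\Delta'$.

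Since $g$ is bounded on a fixed interval, $|g'(y)|\le C^d(1+|y|)^d$ on $\mathbb R$. Cauchy-Schwarz, Gaussian moment bounds and (14) then give

$$E|G(b+\zeta+z)-G(\Xi+z^c)|\le(Cd)^de^{-c/\kappa}\le n^{-3}.$$

The function $1+\Xi+z^c$ takes values in $[1/(2B),2B]$, where $f$ is strongly convex. The clipped term $z^c$ is independent of $(b,\zeta)$ and has pointwise mean zero. Moreover, $E\|z^c\|^2\ge\kappa w/2-Ce^{-c/\kappa}$. Thus

$$\mathcal E\ge D_f(\Xi)+c\kappa w-\mathrm{err},\qquad E|\mathrm{err}|\le3n^{-3}.$$

With probability at least $0.9$ we therefore have

$$D_f(\Xi)\le g_0+10\Delta'-c\kappa w+n^{-2}.\tag{20}$$

By validity, $\widehat D\le D_f(\Xi)$ with probability at least $1-n^{-5}$. This event and those in (19) and (20) occur together with positive probability. Hence $c\kappa w\le20\Delta'+n^{-2}$, which is (11). ∎

## Appendix A: Variance Identities

*Proof of Lemma 1.* (i) For $F_u(h)=e^{\langle u,h\rangle}$, the statistic $\psi_u(y)=e^{\langle u,y\rangle-\|u\|^2/(2t)}$ is unbiased, and
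$$E\psi_u\psi_{u'}=F_uF_{u'}e^{\langle u,u'\rangle/t}.$$
Compare the terms of each degree in $u$ and $u'$. The powers $\langle u,\cdot\rangle^k$ span the polynomials, so the variance formula follows. The map $\psi\mapsto F$ preserves leading terms and is therefore a bijection on polynomials.

(ii) Write $F=\sum_k\langle F_k,h^{\otimes k}\rangle$ with symmetric $F_k\in\mathcal H^{\otimes k}$. Set $\widehat F=\sum_kN^{-k}\sum F_k(X_{i_1},\dots,X_{i_k})$, where the inner sum is over ordered tuples of distinct indices. For $F_u$ this is $\prod_i(1+u(X_i)/N)$. The Poisson generating function gives

$$E\widehat F_u=F_u,\qquad E\widehat F_u\widehat F_{u'}=F_uF_{u'}e^{E_Q[uu']/N}.$$

As in (i), the variance is $\mathcal V_NF$, with the $k$th norm now taken in $L^2(Q^k)$. Its square is at most $B^k$ times the squared norm in $L^2(P^k)$.

(iii) Averaging over permutations and internal randomization, we may assume that $\psi$ is symmetric and deterministic. Let $\psi_k$ be its Hoeffding components under $Q$, so that $\operatorname{Var}_Q\psi=\sum_{k\ge1}\binom Nk\|\psi_k\|^2_{L^2(Q^k)}$. For $v\in\mathcal H$, the function $v/(1+h_Q)$ is $Q$-centered. Hence

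$$F(h_Q+v)=\sum_k\binom Nk\langle\psi_k,v^{\otimes k}\rangle_{L^2(P^k)}.$$

It follows that $\|\nabla^kF(h_Q)\|^2\le k!^2\binom Nk^2(2B)^k\|\psi_k\|^2_{L^2(Q^k)}$. Now use $k!\binom Nk\le N^k$.

(iv) Taylor's formula and Cauchy-Schwarz give the second inequality. They also give

$$\|\nabla^kF(h+v)\|^2\le e^{2t\|v\|^2}\sum_{j\ge0}\frac{\|\nabla^{k+j}F(h)\|^2}{j!\,(2t)^j}.$$

Divide by $k!(2t)^k$, sum over $k\ge1$, and use $\sum_k\binom ik=2^i$. ∎

## Appendix B: Decomposition into Pure Laws

We use the information-bottleneck functional, whose link with maximal correlation is described in [20], and a mutual-information generalization argument as in [21]. We also use Borell's reverse hypercontractivity [22], in the spirit of [23]. The form needed is as follows: for positive $\Lambda$, $0<\beta<1$ and independent standard Gaussians $\xi,\xi'$,

$$E_\xi\log E_{\xi'}\Lambda\big(\sqrt{1-\beta}\,\xi+\sqrt\beta\,\xi'\big)\ge\frac1\beta\log E\Lambda(\xi)^\beta.\tag{21}$$

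*Proof of Lemma 2.* Each $Y_s$ below has fresh noise, independent of all previously defined variables. For finitely valued $S$, put

$$\iota(S;s,\alpha)=\max_U\{I(U;Y_s\mid S)-\alpha I(U;\theta\mid S)\}\ge0,$$

where $U$ is finitely valued and jointly distributed with $(\theta,S)$. Call the expression in braces the *value* of $U$. It equals $E\Phi(\nu_S)-E\Phi(\nu_{S,U})$, where $\nu_S,\nu_{S,U}$ are conditional laws of $\theta$ and $\Phi(\nu)=I_\nu(\theta;Y_s)-\alpha\operatorname{Ent}(\nu)$, with $\operatorname{Ent}$ the Shannon entropy. Since $\Phi$ is continuous on a simplex, the maximum is attained, by Carathéodory's theorem.

The quantity $\iota$ increases with $s$ and decreases with $\alpha$. By the chain rule,

$$\iota((S,U);s,\alpha)\le\iota(S;s,\alpha)-\text{value of }U.\tag{22}$$

Let $\beta=1/(8R)$ and $k=4/\beta^2=256R^2$. We describe a round that halves $\iota$.

Let $\iota_*=\iota(S;s,\alpha)$. The five numbers $\iota(S;s(1-\beta)^i,\alpha+\beta)$, $0\le i\le4$, are nonincreasing and lie in $[0,\iota_*]$. So there are consecutive precisions $s_+\ge(1-\beta)^3s$ and $s_-=(1-\beta)s_+$ whose corresponding numbers satisfy $\iota_+-\iota_-\le\iota_*/4$.

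Let $U$ attain $\iota_-$, and put $I_*=I(U;\theta\mid S)$. The value of $U$ at $(s,\alpha)$ is at least $\beta I_*$, so $I_*\le\iota_*/\beta$.

Draw $k$ observations $Y^{1:k}$ of precision $s_-$. Then draw $\widehat U$ from the conditional law of $U$ given $(S,Y^{1:k})$. The triples $(S,\widehat U,Y^{1:k})$ and $(S,U,Y^{1:k})$ have the same law, and

$$I(\widehat U;\theta,Y^{1:k}\mid S)=I(U;Y^{1:k}\mid S)\le I_*.$$

Thus $I(\widehat U;\theta\mid S)\le I_*$. By conditional independence and symmetry, also $I(\widehat U;Y^1\mid\theta,S)\le I_*/k$.

Let $\Lambda(u,y)=p_{s_-}(y\mid U=u,S)/p_{s_-}(y\mid S)$, where $p_s$ denotes a density of $Y_s$. Let $\widetilde\Lambda$ be its convolution in $y$ with the Gaussian of covariance $(1/s_--1/s_+)I$. Then $\widetilde\Lambda(u,\cdot)$ has mean one under $p_{s_+}(\cdot\mid S)$. We obtain

$$\begin{aligned}I(\widehat U;Y_{s_+}\mid S)&\ge E\log\widetilde\Lambda(\widehat U,Y_{s_+})\\&\ge\frac1\beta E\log E_\xi\Lambda(\widehat U,\theta+s_-^{-1/2}\xi)^\beta\\&\ge E\log\Lambda(\widehat U,Y^1)-\frac{I_*}{k\beta}\\&=I(U;Y_{s_-}\mid S)-\frac{I_*}{k\beta}.\end{aligned}$$

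The first inequality is the Donsker-Varadhan formula given $S$. The second is (21). The third is the Donsker-Varadhan formula given $(\theta,S,\widehat U)$.

Since $I_*/(k\beta)\le\iota_*/4$, the value of $\widehat U$ at $(s_+,\alpha+\beta)$ is at least $\iota_--\iota_*/4$. By (22),

$$\iota((S,\widehat U);s_+,\alpha+\beta)\le\iota_*/2.$$

Start with constant $S$, $s=2t$ and $\alpha=0$, for which $\iota\le I(\theta;Y_{2t})\le Bt$. After $R$ rounds the precision is still at least $t$, and so $\iota(S;t,1/8)\le Bt2^{-R}$. The observations used have deterministic precisions with sum at most $2tkR=512R^3t$. By sufficiency, they can all be simulated from one observation of that precision.

Finally, let $U$ attain $\iota(S;t,1/2)$. Its value is nonnegative, so $\frac38I(U;\theta\mid S)\le\iota(S;t,1/8)$. This is the required information bound.

By (22), $\iota((S,U);t,1/2)=0$. Thus, under each conditional law, every binary $U'$ satisfies $I(U';Y_t)\le\frac12I(U';\theta)$. For a centered function $\varphi$, take $\Pr(U'=1\mid\theta)=(1+\delta\varphi(\theta))/2$ and let $\delta\to0$. This gives $E(E[\varphi\mid Y_t])^2\le\frac12E\varphi^2$. Passing to the adjoint of the conditional expectation operator gives (6). ∎

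## Appendix C: Construction of the Weights

*Proof of Lemma 3.* Start at $x_j(0)=j/(J+1)$, and consider vectors $x$ within $1/(3(J+1))$ of this point in each coordinate. Let $y(x)$ be the projection of $x$ onto the orthogonal complement of the coordinatewise powers $x^2,\dots,x^{d-1}$. The coordinates of $x$ are distinct and nonzero, so $y$ is a smooth function of $x$.

We have $y_j=p(x_j)$ for a polynomial $p$ of degree below $d$ with $p'(0)=1$. Markov's polynomial inequality on $[0,1]$ gives $\|p'\|_\infty\le2d^2\|p\|_\infty$. Every point of $[0,1]$ is within $2/J$ of some $x_j$, so $\|p\|_\infty\le|y|+\frac12\|p\|_\infty$. Hence $1\le4d^2|y|=J|y|/2$.

Solve $\dot x=-y/(2|y|^2)$. The speed is at most $J/4$, so the path has length at most $1/(4J)$ up to time $J^{-2}$ and remains in the stated neighborhood. Along it, $2\langle x,\dot x\rangle=-1$ and $\langle x^{k-1},\dot x\rangle=0$ for $3\le k\le d$. ∎

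## Appendix D: Proof of Theorem 2

The conditioning step below is the pinning argument of [24], applied to blocks of observations.

Let $c_1=\frac1{16}\min_{[1/B,B]}f''$. The divergences on $\mathcal Q$ are bounded. By (9) and pigeonholing, at least $e^{M/2}$ packing points have their divergence in one interval $[D_0,D_0+c_1\epsilon^2]$. Let $\theta$ be uniform on these points, and let $X_1,X_2,\dots$ be samples from $(1+\theta)P$.

Put $I_k=I(\theta;X_{k+1}\mid X^k)$, where $X^k=(X_1,\dots,X_k)$. This sequence is nonincreasing. Bounding KL by $\chi^2$ gives $0<I_0\le BA^2\epsilon^2$.

Let $\bar Q_k$ be the posterior mean distribution given $X^k$, and let $\mathbb M_k$ be the conditional law of the next $n$ samples. The chain rule gives

$$E\,D_{KL}(\mathbb M_k\|\bar Q_k^{\,n})=\sum_{j=0}^{n-1}(I_k-I_{k+j}).$$

The sum of the right side over all $k\ge0$ is at most $n^2I_0/2$. Hence it is at most $10^{-4}/2$ for some $k\le10^4n^2I_0$. For this $k$, Pinsker's inequality gives $E\,\mathrm{TV}(\mathbb M_k,\bar Q_k^{\,n})\le1/200$.

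Also $I(\theta;X^k)\le kI_0\le M/1000$ when the constant in (9) is large. Fano's inequality then bounds the expected largest posterior probability by $1/100$. We can therefore fix a value of $X^k$ for which both the total variation distance and the largest posterior probability are at most $0.1$.

Two independent posterior draws are then $\epsilon$-separated with probability at least $0.9$. So the posterior variance of $\theta$ is at least $\epsilon^2/4$. Strong convexity gives

$$D_f(\bar Q_k\|P)\le D_0+c_1\epsilon^2-2c_1\epsilon^2=D_0-c_1\epsilon^2.$$

An estimator satisfying (2) at $\bar Q_k$ is thus at most $D_0-c_1\epsilon^2$ with $\mathbb M_k$-probability at least $0.8$. The same holds at some packing point, where the divergence is at least $D_0$. So the gap is at least $c_1\epsilon^2$.

This argument used (2) only on the convex hull of $\mathcal Q$. Suppose $\mathcal Q$ is convex and $\widehat D$ has error at most $\delta$ with probability at least $0.9$ throughout $\mathcal Q$. Then $\widehat D-\delta$ satisfies (2) on $\mathcal Q$ and has gap at most $2\delta$. Hence $\delta\ge c_1\epsilon^2/2$. ∎
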